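# On the Tradeoff Between Cache Updating and Rate in Dynamic Coded Caching with Uncoded Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** When mobile users join a coded caching network, the concatenating design of Zhang, Zheng, Cheng and Chen leaves the caches of the fixed users untouched, at the price of some coding gain. We ask how much gain is recovered if each fixed user may rewrite at most $U$ files' worth of its cache. We assume uncoded placement, at least as many files as users, and fixed users that start from a Maddah-Ali–Niesen (MN) placement. For every $U$ and every mobile cache size, we determine the optimal worst-case rate, over all delivery codes, as the value of a matching linear program of polynomial size. For equal cache sizes and integer replication levels, we find the exact update needed to restore the MN rate. If moreover the two groups grow proportionally at a fixed cache ratio, we obtain the limiting tradeoff in closed form. It lies strictly above memory sharing: a small fraction $s$ of that update recovers a fraction of order $s\sqrt{\log(1/s)}$ of the lost gain.

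## I. Introduction

Caches at the end users move traffic from peak hours to off-peak hours, and they also create opportunities for coded multicast. With $K$ users, each caching $M$ out of $N$ files, the MN scheme [1] serves $t+1$ users with every message, where $t=KM/N$.

For $N\ge K$, this scheme is optimal under uncoded placement [2], [3]. Less is known for unequal caches. Schemes for two cache sizes were given in [4], [5]. The optimal rate under uncoded placement was found in [6] for three users and for very small or very large total memory, and [7] treats a group of users without caches.

These works fix the set of users before the placement. Zhang, Zheng, Cheng and Chen [8] considered $K_1$ fixed users that already hold an MN placement and are joined by $K_2$ mobile users. Their aim was to keep cache updating small and the coding gain large. Their concatenating placement and saturating matching delivery need no update, and for equal cache sizes they achieve gain $t$ in place of $t+1$. Later dynamic designs [9], [10] also preserve the existing caches. Updating has been studied for a changing library [11] and for rebalancing replicated storage [12], but we know of no work on the region between the two aims of [8]. Our question is therefore: *how much coding gain does each rewritten bit buy?*

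For uncoded placement and $N\ge K_1+K_2$, we give three answers.

- Theorem 1 determines the optimal rate for every update budget. It rests on an exact solution of the delivery problem for every placement that is symmetric within each group. With an unlimited budget, it also settles the static problem with two cache sizes.
- Theorem 2 gives the least update that restores gain $t+1$, for equal cache sizes and integer replication levels.
- Theorem 3 solves the same case explicitly when both groups are large and of comparable size.

Several of our tools are borrowed. Matching the coded messages of one group to those of the other comes from [8]. Nested refinement of a placement is used in [4], and our lifting step resembles the generation of higher-order symbols in [13]. The converse starts from the submodularity bound for index coding [14], uncrossing [15], and averaging over demands [2], [3]. Its weights are cross-monotonic cost shares in the sense of [16]. The limiting analysis uses Stein's integration by parts [17].

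Section II formulates the problem. Section III presents the scheme and the exact tradeoff, and Section IV evaluates it. Section V concludes. The two longer proofs are in the Appendices.

## II. System Model and Problem Formulation

### A. The Centralized Coded Caching Model

A server holds $N$ files $W_n$, each of $F$ independent uniform bits, and reaches $K\le N$ users over an error-free shared link.

- **Placement phase:** each user stores a subset of the library bits, without knowing the requests.
- **Delivery phase:** user $k$ requests $W_{d_k}$. The server broadcasts an arbitrary function of the library and the requests, from which every user recovers its file without error using its cache.

The rate is the worst-case number of broadcast bits divided by $F$.

**Lemma 1** (MN scheme [1]). Let $t=KM/N$ be an integer. Split each file into equal packets $W_{n,\mathcal A}$, indexed by the $t$-sets of users, and let the users in $\mathcal A$ cache $W_{n,\mathcal A}$. Then the rate $R_{MN}=(K-t)/(t+1)$ is achievable.

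### B. Dynamic Coded Caching with an Update Budget

There are $K_1$ fixed users $\mathcal K_1$ with cache size $M_1$, and $K_2$ mobile users $\mathcal K_2$ with cache size $M_2$. Put $K=K_1+K_2\le N$ and $t_g=K_gM_g/N$. We assume that $t_1$ is an integer and that the fixed users hold the MN placement with parameters $(K_1,t_1)$.

When the mobile users join, their caches are filled freely. Each fixed user may discard any bits and fetch at most $UF$ new bits, subject to its cache size. Let $R^*(U)$ be the infimum of the rate over $F$, all such placements and all delivery codes. We take $M_2$ and $U$ rational, and we do not limit the subpacketization. The problem of [8] is the case $U=0$.

A set of users has *type* $(i,j)$ if it contains $i$ fixed and $j$ mobile users. Let $\Omega$ be the set of types, and let $\Omega^+$ consist of those with $i,j\ge1$. The *profile* of a placement is the distribution $P$ on $\Omega$ of the type of the set of users caching a uniformly chosen library bit. We write $\mathbb E$ for expectation over $(i,j)\sim P$.

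Let $W_{n,\mathcal A,\mathcal B}$ be the part of $W_n$ cached exactly by $\mathcal A\subseteq\mathcal K_1$ and $\mathcal B\subseteq\mathcal K_2$. A placement is *symmetric* if the size of this part depends only on $(|\mathcal A|,|\mathcal B|)$.

A bit that ends up at $i$ fixed users has been fetched by at least $(i-t_1)^+$ of them. So every admissible profile lies in

$$\mathcal P(U)=\Big\{P:\ \mathbb E\,i\le t_1,\quad \mathbb E\,j\le t_2,\quad \mathbb E(i-t_1)^+\le K_1U/N\Big\}.$$

## III. The Nested Update Placement and the Lifted Matching Delivery Scheme

### A. Baseline Schemes

Suppose that $M_1=M_2=\lambda N$ with $0<\lambda<1$, and that $t_2$ is also an integer. Let $t=t_1+t_2$, and define the *gain* of a rate $R$ as $K(1-\lambda)/R$.

The scheme of [8] uses no update and has gain $t$, that is, rate $R_\infty=(1-\lambda)/\lambda$. Rebuilding the MN placement for all $K$ users gives gain $t+1$. Rebuilding only a fraction $s$ of every file uses a fraction $s$ of that update and gives gain $t+s+O(1/t)$. We call this baseline *memory sharing*.

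### B. The Proposed Design and the Main Results

For a symmetric placement and $\mathcal S_g\subseteq\mathcal K_g$, form the messages

$$X_{\mathcal S_1,\mathcal S_2}=\bigoplus_{k\in\mathcal S_1}W_{d_k,\mathcal S_1\setminus\{k\},\mathcal S_2},\qquad Y_{\mathcal S_1,\mathcal S_2}=\bigoplus_{k\in\mathcal S_2}W_{d_k,\mathcal S_1,\mathcal S_2\setminus\{k\}}.$$

The first is known to $\mathcal S_2$ and needed by $\mathcal S_1$, and the second is known to $\mathcal S_1$ and needed by $\mathcal S_2$. The total sizes, in files, of the $X$- and $Y$-messages of type $(m,l)$ are

$$\alpha(m,l)=\frac{K_1-m+1}{m}P(m-1,l),\qquad \beta(m,l)=\frac{K_2-l+1}{l}P(m,l-1),$$

with $\alpha(0,l)=\beta(m,0)=0$. We use these formulas for every profile.

A *lifted matching* assigns a weight $e(\mathbf p,\mathbf q)\ge0$ to each pair $\mathbf p=(m,l)$, $\mathbf q=(m',l')$ in $\Omega^+$, such that

$$\sum_{\mathbf q}\max\Big\{1,\frac{l'}{l}\Big\}e(\mathbf p,\mathbf q)\le\alpha(\mathbf p),\qquad \sum_{\mathbf p}\max\Big\{1,\frac{m}{m'}\Big\}e(\mathbf p,\mathbf q)\le\beta(\mathbf q).\tag{1}$$

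Define

$$\rho(P)=\sum_\Omega(\alpha+\beta)-\max_e\sum_{\mathbf p,\mathbf q}e(\mathbf p,\mathbf q).$$

The constraints (1) are linear in $(P,e)$, so $\rho$ is convex.

A *sharing rule* is a function $w:\Omega\setminus\{(0,0)\}\to[0,1]$ with $w(0,l)=0$ and $w(m,0)=1$, such that

$$u(m,l)=\frac{w(m,l)}{m}\ \ (m\ge1)\qquad\text{and}\qquad v(m,l)=\frac{1-w(m,l)}{l}\ \ (l\ge1)$$

are nonincreasing in each coordinate. In words, a set of users splits one unit of cost, and nobody's share rises when the set grows. Put

$$L_w(P)=\sum\big[w\alpha+(1-w)\beta\big]=\mathbb E\,\phi_w,\qquad \phi_w(i,j)=(K_1-i)\,u(i+1,j)+(K_2-j)\,v(i,j+1),$$

where terms with a zero coefficient are omitted.

**Theorem 1.** Assume uncoded placement and $N\ge K$.

1. Every scheme with profile $P$ has rate at least $L_w(P)$, for every sharing rule $w$.
2. The optimal rate of a symmetric placement with profile $P$ is $\rho(P)=\max_wL_w(P)$.
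3. In the model of Section II-B,
$$R^*(U)=\min_{P\in\mathcal P(U)}\rho(P).$$
This is a linear program in $(K_1+1)(K_2+1)+K_1^2K_2^2$ variables. Its value is attained by Algorithms 1 and 2.

The proof is in Appendix A.

> **Algorithm 1: Nested update placement for a profile $P$**
>
> 1. Assign a fraction $P(i,j)$ of each old packet $W_{n,\mathcal A}$ to the type $(i,j)$.
> 2. Divide this fraction evenly among the pairs $(\mathcal A',\mathcal B)$ of type $(i,j)$ with $\mathcal A'\subseteq\mathcal A$ or $\mathcal A'\supseteq\mathcal A$.
> 3. Store each piece exactly at the users in $\mathcal A'\cup\mathcal B$.

An *$X$-family* of type $(m,l)$ consists of blocks of equal length, one for each pair $(\mathcal S_1,\mathcal S_2)$ of that type, each known to $\mathcal S_2$ and needed by $\mathcal S_1$. Two operations change $l$.

- **Lowering.** Divide each block evenly among the $(l-1)$-subsets of $\mathcal S_2$, and concatenate the pieces with the same index. This gives a family of type $(m,l-1)$ of the same total size.
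- **Lifting.** Divide each block evenly among the $(l+1)$-supersets $\mathcal S_2'$ of $\mathcal S_2$. Each pair $(\mathcal S_1,\mathcal S_2')$ receives $l+1$ pieces. Broadcast their XOR, and keep $l$ of them as the new block.

The operations on $Y$-families are the same with the two groups exchanged.

> **Algorithm 2: Lifted matching delivery**
>
> 1. Find a lifted matching $e$ of maximum total weight.
> 2. For each $\mathbf p=(m,l)$ and $\mathbf q=(m',l')$, with $e=e(\mathbf p,\mathbf q)$:
>    - Cut an $X$-family of size $\max\{1,l'/l\}e$ from the $X$-messages of type $\mathbf p$.
>    - Cut a $Y$-family of size $\max\{1,m/m'\}e$ from the $Y$-messages of type $\mathbf q$.
>    - Lift or lower both families to the type $(m,l')$, and broadcast the XORs of corresponding blocks.
> 3. Broadcast what remains of the $X$- and $Y$-messages.

**Remark 1.** Parts 1 and 2 do not involve the old placement. Dropping the third constraint of $\mathcal P(U)$ therefore gives the optimal rate of the static problem with two arbitrary cache sizes, for uncoded placement and $N\ge K$.

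### C. An Illustration of the Proposed Design

**Example 1.** Take the running example of [8], with $\mathcal K_1=\{0,1,2,3\}$, $\mathcal K_2=\{4,5,6\}$ and the concatenating placement $P(3,2)=1$. Each file has 12 packets. The messages are $X_b=X_{\mathcal K_1,\mathcal K_2\setminus\{b\}}$ and $Y_a=Y_{\mathcal K_1\setminus\{a\},\mathcal K_2}$, each of one packet.

Let $Y_a'$ be the first two thirds of $Y_a$. The server sends

$$X_4\oplus X_5\oplus X_6,\qquad Y_0'\oplus Y_1'\oplus Y_2'\oplus Y_3',\qquad (X_4,X_5)\oplus(Y_0',Y_1',Y_2'),$$

and the last third of each $Y_a$. The total is $1+\frac23+2+\frac43=5$ packets. The rate is $5/12$, compared with $4/9$ in [8]. The rule $w(m,l)=1-l/3$ for $m\ge1$ gives $L_w=\frac13\cdot\frac14+\frac13=\frac5{12}$, so this rate is optimal for the placement.

## IV. Performance Analysis

Throughout this section $M_1=M_2=M=\lambda N$ with $0<\lambda<1$, the levels $t_1,t_2$ are integers, and $t=t_1+t_2$.

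### A. The Update Needed for the Full Gain

**Theorem 2.** Under these assumptions, $R^*(U)=R_{MN}$ if and only if

$$U\ge U_0:=M(1-\lambda)\frac{K_2}{K}\cdot\frac{\binom{K_1}{t_1}\binom{K_2}{t_2}}{\binom Kt}.$$

For $U<U_0$ we have $R^*(U)>R_{MN}$.

*Proof.* Let $P$ be the profile of an optimal scheme, and let $n=i+j$. The rule $w_0(m,l)=m/(m+l)$ has $\phi_{w_0}=(K-n)/(n+1)$, which is strictly convex and decreasing in $n$. Since $\mathbb En\le t$, we get $R^*(U)\ge L_{w_0}(P)\ge R_{MN}$.

Suppose that equality holds. Then $P$ is supported on $i+j=t$. The functions $u,v$ of $w_0$ are strictly decreasing, so $w_0$ remains a sharing rule after a small change of either sign at one point of $\Omega^+$. Such a change cannot increase $L_w(P)$, by Theorem 1. Hence $\alpha=\beta$ on $\Omega^+$, that is,

$$(K_1-m+1)\,l\,P(m-1,l)=(K_2-l+1)\,m\,P(m,l-1).\tag{2}$$

This forces $P(i,t-i)=\binom{K_1}{i}\binom{K_2}{t-i}/\binom Kt$.

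Put $r_i=(K_1-i)(t-i)P(i,t-i)$. By (2), $r_{i-1}-r_i=K(i-t_1)P(i,t-i)$. Summing over $i>t_1$ gives $\mathbb E(i-t_1)^+=r_{t_1}/K=K_1U_0/N$, so $U\ge U_0$.

Conversely, this profile lies in $\mathcal P(U_0)$, and Algorithm 1 turns it into the MN placement for $K$ users. ∎

For example, if $K_1=500$, $K_2=100$ and $\lambda=1/2$, then $U_0$ is about $0.7\%$ of a cache.

### B. The Window Placement

For smaller budgets we introduce a new placement. The number $j$ of mobile copies of a bit is allowed to fluctuate, and the fixed users compensate only when $j$ leaves a window. For integers $0\le a\le b\le K_2$, let

$$i_j=t_1+(a-j)^+-(j-b)^+.$$

The *window profile* $P_{a,b}$ is the law of two independent variables $i\sim\mathrm{Bin}(K_1,\lambda)$ and $j\sim\mathrm{Bin}(K_2,\lambda)$, conditioned on $i=i_j$. The window $a=b=t_2$ gives the MN profile.

**Lemma 2.** The profile $P_{a,b}$ satisfies $K_1\mathbb Ej=K_2\mathbb Ei$ and

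$$\rho(P_{a,b})\le\mathbb E\,\frac{K_2-j}{j+1}+K_1\Pr(j=0).\tag{3}$$

*Proof.* Write $p_j=P_{a,b}(i_j,j)$. If $p_{j-1},p_j>0$, then either $i_j=i_{j-1}-1$ or $i_j=i_{j-1}=t_1$. In both cases the binomial formula gives

$$(K_1-i_j)\,j\,p_j=(K_2-j+1)\,i_{j-1}\,p_{j-1}.\tag{4}$$

The smallest $j$ in the support has $(K_1-i_j)j=0$, and the largest has $(K_2-j)i_j=0$. Summing (4) therefore gives $\mathbb E[(K_1-i)j]=\mathbb E[(K_2-j)i]$, which is the first claim.

For each $j$ in (4), match $\mathbf p=(i_j+1,j)$ to $\mathbf q=(i_{j-1},j)$ with weight $\alpha(\mathbf p)$. Equation (4) reads $(i_j+1)\alpha(\mathbf p)=i_{j-1}\beta(\mathbf q)$, so (1) holds. This matching saturates all $X$-messages except those with $j=0$, whose size is at most $K_1\Pr(j=0)$. Since $\sum\beta=\mathbb E[(K_2-j)/(j+1)]$, we obtain (3). ∎

### C. The Tradeoff in Large Systems

Fix $\kappa_1,\kappa_2>0$ with $\kappa_1+\kappa_2=1$, and put $\kappa=\kappa_1\kappa_2$. For $\theta\ge0$, the scaled half-width of the window, define

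$$T=\int_0^\infty e^{-\theta\xi/\kappa_2-\xi^2/(2\kappa)}\,d\xi,\qquad J=\int_0^\theta e^{(\theta^2-y^2)/(2\kappa_2)}\,dy,\qquad D=1-\frac{\theta T}{\kappa_2},$$

$$s(\theta)=\sqrt{\frac{\pi\kappa}{2}}\;\frac{D}{T+J},\qquad \gamma(\theta)=\frac{T+\kappa_2\theta D}{T+J}.$$

**Theorem 3.** The function $s$ decreases continuously and strictly from $1$ to $0$. Under the assumptions of this section, fix $\lambda$ and let $K\to\infty$ with $K_g/K\to\kappa_g$ and $U/U_0\to s(\theta)$. Then the optimal gain is

$$\frac{K(1-\lambda)}{R^*(U)}=t+\gamma(\theta)+o(1),$$

and mixtures of two window profiles attain it. Moreover, $s(\theta)<\gamma(\theta)<1$ for $\theta>0$, and

$$\gamma\sim2s\sqrt{\frac{\ln(1/s)}{\pi\kappa_1}}\qquad\text{as }s\to0.\tag{5}$$

The proof is in Appendix B.

**Remark 2.** In this limit, memory sharing is strictly suboptimal at every intermediate budget. By (5), the share of the optimal improvement that it captures tends to zero with the budget. For groups of equal size, some rounded values are:

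| $\theta$ | 1 | 0.5 | 0.25 | 0 |
|---|---|---|---|---|
| Fraction $s$ of the update $U_0$ | 0.09 | 0.34 | 0.60 | 1 |
| Recovered gain $\gamma$ | 0.21 | 0.56 | 0.78 | 1 |

## V. Conclusion

For uncoded placement and $N\ge K$, we determined the exact tradeoff between the cache update at the fixed users and the delivery rate after a group of mobile users joins. An optimal delivery matches the messages of the two groups after lifting or lowering them to a common type. For equal cache sizes and integer levels, we found the update that restores the MN rate and the limiting curve for proportionally growing groups. At finite size, the intermediate values are given by a linear program and not by a closed formula. Coded placement, $N<K$, and three or more groups are not covered here.

## Appendix A: The Proof of Theorem 1

**Proposition 1.** For a symmetric placement with profile $P$ and suitably divisible $F$, Algorithm 2 satisfies every demand at rate $\rho(P)$.

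*Proof.* A user that learns all the $X$- or $Y$-messages it needs recovers its file, since it caches every term of such a message except its own.

Consider one lifting of an $X$-family. A user in $\mathcal S_2'$ knows $l$ of the $l+1$ pieces, so it learns the last one from their XOR. A user in $\mathcal S_1$ that later learns the $l$ retained pieces also learns the last one. Thus the retained pieces form an $X$-family of type $(m,l+1)$, and delivering it delivers the old family. A fraction $l/(l+1)$ of the size is retained, and a fraction $1/(l+1)$ is broadcast.

Lifting from $l$ to $l'$ therefore multiplies the size by $l/l'$, while lowering preserves it. The same holds for $Y$-families. So both families in Step 2 reach the type $(m,l')$ with size $e$, and each user in $\mathcal S_1\cup\mathcal S_2$ decodes its block from the XOR.

Lifting and lowering preserve the sum of the family size and the amount already broadcast, and the final XOR saves $e$. By (1), all the families can be cut disjointly. The rate is $\sum(\alpha+\beta)-\sum e=\rho(P)$. ∎

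**Proposition 2.** Any scheme with profile $P$ and rate $R$ has $R\ge L_w(P)$ for every sharing rule $w$.

*Proof.* Fix a demand with distinct files, and let $C$ be the broadcast. A bit of $W_{d_k}$ that is not cached by $k$ is *wanted* by $k$. Its *audience* consists of $k$ and the users that cache it. For a set $A$ of wanted bits, put

$$h(A)=\frac1F\,H(C\mid\text{all library bits outside }A).$$

Then $h(\emptyset)=0$, $h$ is nondecreasing, and $h\le R$. Also, $Fh(A)$ is the joint entropy of $C$ and the bits outside $A$, minus the number of those bits. Hence $h$ is submodular.

*Step 1: one user.* Let $A_k\subseteq A$ be the bits wanted by $k$, and let $A_{\bar k}\subseteq A$ be those whose audience omits $k$. The bits outside $A_k\cup A_{\bar k}$ include the cache of $k$, so together with $C$ they determine $A_k$. Therefore

$$h(A)\ge h(A_k\cup A_{\bar k})=|A_k|/F+h(A_{\bar k}).\tag{6}$$

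*Step 2: one group.* Call $\mathcal D\subseteq\Omega$ a *down-set* if it is closed under decreasing either coordinate. Let $A$ be the set of wanted bits whose audience has type in $\mathcal D$, and write $h(\mathcal D)=h(A)$. Put $\mathcal D_m=\{(i,j)\in\mathcal D:i\le m\}$.

In the family $(A_{\bar k})_{k\in\mathcal K_1}$, repeatedly replace two incomparable sets by their union and intersection. This does not increase the sum of their $h$-values, and it preserves the number of sets containing each bit. The sum of squared cardinalities increases, so the process ends in a chain. A bit whose audience has type $(i,j)$ lies in $K_1-i$ of the sets. The chain therefore corresponds to $\mathcal D_0,\dots,\mathcal D_{K_1-1}$.

Now sum (6) over $k\in\mathcal K_1$ and average over all demands with distinct files, keeping the symbol $h$ for the average. Each $d_k$ is uniform. So the bits wanted by fixed users with audience type $(m,l)$ have average total size $(K_1-m+1)P(m-1,l)=m\,\alpha(m,l)$. We obtain

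$$\sum_{(m,l)\in\mathcal D}m\,\alpha(m,l)\le\sum_{m=0}^{K_1-1}\big[h(\mathcal D)-h(\mathcal D_m)\big]=\sum_{m=1}^{K_1}m\big[h(\mathcal D_m)-h(\mathcal D_{m-1})\big].\tag{7}$$

*Step 3: a signed measure common to both groups.* Let $Q_{m,l}=\{(i,j)\in\Omega:i\le m,\ j\le l\}$, which is empty if $m$ or $l$ is negative. Define

$$z(m,l)=h(Q_{m,l})-h(Q_{m-1,l})-h(Q_{m,l-1})+h(Q_{m-1,l-1}).$$

These numbers may be negative. They satisfy $z(0,0)=0$ and $\sum z=h(\Omega)\le R$.

Suppose that column $m\ge1$ of $\mathcal D$ is nonempty, with top element $(m,l_m)$. Then

$$\mathcal D_{m-1}\cup Q_{m,l_m}=\mathcal D_m,\qquad \mathcal D_{m-1}\cap Q_{m,l_m}=Q_{m-1,l_m}.$$

By submodularity,

$$h(\mathcal D_m)-h(\mathcal D_{m-1})\le h(Q_{m,l_m})-h(Q_{m-1,l_m})=\sum_{l\le l_m}z(m,l).$$

Substituting into (7), and then exchanging the groups, we find that every down-set satisfies

$$\sum_{\mathcal D}m\,(z-\alpha)\ge0,\qquad \sum_{\mathcal D}l\,(z-\beta)\ge0.$$

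Extend $u$ and $v$ to $\Omega$ by $u(0,l)=v(m,0)=1$. Both are nonnegative and nonincreasing, so both are nonnegative combinations of indicators of down-sets. Hence $\sum w(z-\alpha)\ge0$ and $\sum(1-w)(z-\beta)\ge0$. Adding these gives $L_w(P)\le\sum z\le R$. ∎

**Proposition 3.** For every $P$ there is a sharing rule with $L_w(P)\ge\rho(P)$.

*Proof.* By linear programming duality, the maximum weight of a lifted matching equals $\sum_{\Omega^+}(\alpha\xi+\beta\eta)$ for some $\xi,\eta\ge0$ satisfying

$$\max\{1,l'/l\}\,\xi(m,l)+\max\{1,m/m'\}\,\eta(m',l')\ge1$$

for all pairs of types in $\Omega^+$. On $\Omega^+$, define

$$1-w(m,l)=\max_{(m',l')\in\Omega^+}\ \min\{1,l/l'\}\,\big(1-\max\{1,m/m'\}\,\eta(m',l')\big)^+.$$

The dual constraints give $1-w\le\xi$. The choice $(m',l')=(m,l)$ gives $w\le\eta$.

Each function $\psi(m,l)$ under the maximum takes values in $[0,1]$, is nonincreasing in $m$ and is nondecreasing in $l$. Also, $\psi/l$ is nonincreasing in $l$. With $q=\min\{1,l/l'\}$ we have

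$$1-\psi=(1-q)+q\min\big\{1,\max\{1,m/m'\}\eta(m',l')\big\},$$

so $(1-\psi)/m$ is nonincreasing in $m$. All these properties pass to the maximum. With $w(0,l)=0$ and $w(m,0)=1$, the function $w$ is therefore a sharing rule, and

$$L_w(P)=\sum_\Omega(\alpha+\beta)-\sum_{\Omega^+}\big[(1-w)\alpha+w\beta\big]\ge\rho(P).\qquad∎$$

*Proof of Theorem 1.* Part 1 is Proposition 2, and Part 2 follows from Propositions 1–3. Every admissible profile lies in $\mathcal P(U)$, so Propositions 2 and 3 give the lower bound in Part 3.

For the upper bound, take a rational optimal solution $(P,e)$ of the linear program. Algorithm 1 produces a symmetric placement with profile $P$. By symmetry, each fixed user stores $N\mathbb Ei/K_1\le M_1$ files and fetches $N\mathbb E(i-t_1)^+/K_1\le U$ files. Each mobile user stores $N\mathbb Ej/K_2\le M_2$ files. Proposition 1 completes the proof. ∎

## Appendix B: The Proof of Theorem 3

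Put $\sigma^2=t(1-\lambda)$, and use the coordinates $x=(i-t_1)/\sigma$ and $y=(j-t_2)/\sigma$. Stirling's formula gives $K_1U_0/N\sim\sigma\sqrt{\kappa/(2\pi)}$. The update constraint thus becomes

$$\mathbb Ex^+\le\delta(\theta)+o(1),\qquad \delta(\theta)=s(\theta)\sqrt{\frac{\kappa}{2\pi}}=\frac{\kappa D}{2(T+J)}.$$

The gain equals $tR_\infty/R^*(U)$, so we must show that $t\,(R^*(U)/R_\infty-1)\to-\gamma(\theta)$. We will use the identity

$$\frac{K-n}{n+1}=\frac{K-t}{t+1}-\frac{(K+1)(n-t)}{(t+1)^2}+\frac{(K+1)(n-t)^2}{(t+1)^2(n+1)}.\tag{8}$$

### 1) The limiting law

Let $\Gamma$ be the curve

$$x=x(y)=(-\theta-y)^+-(y-\theta)^+.$$

It consists of a vertical segment and two rays. Let $\mathbb E_\theta$ refer to the law on $\Gamma$ whose density in $y$ is proportional to $\exp(-x^2/(2\kappa_1)-y^2/(2\kappa_2))$. For Lipschitz $r$, integration by parts gives

$$\mathbb E_\theta\,r'(y)=\mathbb E_\theta\big[r(y)\,(y/\kappa_2-x/\kappa_1)\big].\tag{9}$$

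Normalize the density to $1$ at $y=\theta$, so that its total mass is $2(T+J)$. On the ray $(x,y)=(-\xi,\theta+\xi)$ it equals $e^{-V(\xi)}$, where $V(\xi)=\theta\xi/\kappa_2+\xi^2/(2\kappa)$. The identities $\int_0^\infty V'e^{-V}=1$ and $\int_0^\infty\xi V'e^{-V}=T$ give

$$\int_0^\infty\xi e^{-V}=\kappa D,\qquad \int_0^\infty\xi^2e^{-V}=\kappa(T-\kappa_1\theta D).$$

Consequently

$$\mathbb E_\theta|x|=2\delta,\qquad -\frac{\mathbb E_\theta[xy]}{\kappa}=\gamma=\frac1{\kappa_2}-\frac{\mathbb E_\theta\,y^2}{\kappa_2^2},\tag{10}$$

where the last equality is (9) with $r=y$.

The ratio $\kappa D/T$ is the mean of the density proportional to $e^{-V}$ on $[0,\infty)$, so it is strictly decreasing in $\theta$. The ratio $T/(T+J)$ decreases to $0$. At $\theta=0$ we have $T=\sqrt{\pi\kappa/2}$, $D=1$ and $J=0$. Hence $s$ decreases strictly from $1$ to $0$, and for $\theta>0$,

$$\frac{\gamma}{s}=\frac{T/D+\kappa_2\theta}{\sqrt{\pi\kappa/2}}>1.$$

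Also $\gamma<1$, because $J\ge\theta>\kappa_2\theta D$. As $\theta\to\infty$, we have $T\sim\kappa_2/\theta$, $\kappa D\sim\kappa_2^2/\theta^2$ and $\ln(1/s)\sim\theta^2/(2\kappa_2)$. Thus $\gamma/s\sim\theta/\sqrt{\pi\kappa/2}$, which proves (5).

### 2) Achievability

Fix $\theta'>\theta$ and $\varepsilon>0$. Consider the two window profiles with

$$a=\lfloor t_2+\sigma(\pm\varepsilon-\theta')\rfloor,\qquad b=\lfloor t_2+\sigma(\pm\varepsilon+\theta')\rfloor,$$

using the same sign in $a$ and $b$.

By the de Moivre–Laplace theorem, the product binomial weight of $(i,j)$, relative to that of $(t_1,t_2)$, tends to $\exp(-x^2/(2\kappa_1)-y^2/(2\kappa_2))$ uniformly on bounded sets. With $d=|j-t_2|$, this relative weight is always at most $\exp(-d(d-1)/(2K_2))$. Indeed, $t_1$ and $t_2$ are modes, and the log-probabilities of $\mathrm{Bin}(K_2,\lambda)$ have second differences at most $-1/K_2$. By dominated convergence, both profiles converge together with their moments, and $\Pr(j\le t_2/2)$ is exponentially small.

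The two limits are images of each other under $(x,y)\mapsto(-x,-y)$. The one shifted by $+\varepsilon$ has $\mathbb Ex>0$, since $|\theta'+\xi-\varepsilon|<\theta'+\xi+\varepsilon$. So for large $K$, some mixture $P$ of the two profiles, with weights tending to $1/2$, has $\mathbb Ei=t_1$ exactly. By Lemma 2, it also has $\mathbb Ej=t_2$.

Apply the convexity of $\rho$, the bound (3), and (8) with $(K_2,t_2,j)$ in place of $(K,t,n)$. This gives

$$t\Big(\frac{\rho(P)}{R_\infty}-1\Big)\le-\frac1{\kappa_2}+\frac{\mathbb Ey^2}{\kappa_2^2}+o(1).$$

Let $K\to\infty$ and then $\varepsilon\to0$. By (10), the right side tends to $-\gamma(\theta')$, and $\mathbb Ex^+$ tends to $\delta(\theta')<\delta(\theta)$. Hence $P\in\mathcal P(U)$ for small $\varepsilon$ and large $K$. Letting $\theta'\downarrow\theta$ proves achievability.

### 3) A certificate for the converse

For a function $\zeta(x,y)$, define

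$$\Phi[\zeta]=(x+y)^2-1+\zeta_x-\zeta_y+(y/\kappa_2-x/\kappa_1)\,\zeta.$$

**Proposition 4.** There are constants $c\ge0$ and $\mu>0$ with $c+2\mu\delta=\gamma$, and a $C^1$ function $\zeta^*=f(x)+g(y)$, such that:

- $f'$ and $g'$ take values in $[-\kappa_2,\kappa_1]$ and tend to $0$ at $\pm\infty$;
- $\Psi:=\Phi[\zeta^*]+c+\mu|x|\ge0$ on $\mathbb R^2$.

*Proof.* For $\xi\ge0$, let $S(\xi)=\int_0^\infty e^{-V'(\xi)r-r^2/(2\kappa)}\,dr$. This function decreases to $0$, and it is log-convex by Hölder's inequality. It satisfies

$$S(0)=T,\qquad S'(0)=-D,\qquad V'S-S'=1,\qquad V'S'-S''=-S/\kappa.\tag{11}$$

Put $r_0=S/T$ and $r_1=-S'/D$. Log-convexity gives $0\le r_1\le r_0\le1$. The inequality $SS''\ge S'^2$ at $0$ gives $T^2\ge\kappa D$.

*The constants.* For $\omega\in[0,1]$, put

$$\Lambda=\frac\omega D,\qquad \nu=\frac{\kappa_1-\kappa_2\omega}{T},\qquad c=\frac{1-\omega}{1+\theta J/\kappa_2},\qquad \mu=\frac{\nu+2\theta}{\kappa_1}.$$

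Choose $\omega\in(0,1)$ such that

$$\Lambda T=\kappa_2(\nu+\theta)+cJ.\tag{12}$$

This is possible because the left side minus the right side is negative at $\omega=0$, and equals $T/D-\kappa/T+\kappa_2^2D/T>0$ at $\omega=1$. Then $0<c<1$. Since $\Lambda=\omega+\theta\Lambda T/\kappa_2$, equation (12) also gives

$$\Lambda=1-c+\theta\nu+\theta^2.\tag{13}$$

*The functions.* Define continuous odd functions $f$ and $g$ by

$$f'(\xi)=\nu S(\xi)-\kappa_2\Lambda S'(\xi)=\kappa_1r_0-\kappa_2\omega(r_0-r_1)\qquad(\xi\ge0),$$

$$g'(\theta+\xi)=\nu S(\xi)+\kappa_1\Lambda S'(\xi)=\kappa_1(r_0-\omega r_1)-\kappa_2\omega r_0\qquad(\xi\ge0),$$

$$g(y)=-\kappa_2y+c\int_0^ye^{(y^2-r^2)/(2\kappa_2)}\,dr\qquad(0\le y\le\theta).$$

On $[0,\theta]$, the derivative $g'$ increases from $c-\kappa_2$ to $\kappa_1-\omega$. The latter is also its right limit at $\theta$. So $f$ and $g$ are $C^1$, and the displayed formulas give the first property. Note that $f'(0)=\kappa_1$.

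*On $\Gamma$, both $\Psi$ and $\Psi_y$ vanish.* For $|y|\ne\theta$ we have

$$\Psi_y=2(x+y)+\zeta^*/\kappa_2+(y/\kappa_2-x/\kappa_1)\,g'-g''.\tag{14}$$

On the segment, $yg/\kappa_2-g'=\kappa_2-c-y^2$. Hence $\Psi(0,y)=0$ there, and so $\Psi_y(0,y)=0$.

On the ray $(-\xi,\theta+\xi)$, we have $y/\kappa_2-x/\kappa_1=V'$ and $g'-f'=\Lambda S'$. By (12), $g(\theta)=\Lambda T-\kappa\mu$, so $\zeta^*=\Lambda S-\kappa\mu$ along the ray. Using (11) and (13),

$$\Psi=\theta^2-1+c+\Lambda-\kappa_1\mu\theta=0,\qquad \Psi_y=2\theta-\kappa_1\mu+\nu=0.$$

The other ray follows from $\Psi(-x,-y)=\Psi(x,y)$.

*Nonnegativity.* By (14), $\partial_x\Psi_y=2+f'/\kappa_2-g'/\kappa_1\ge0$. Given $x_0$, choose $y_0$ with $(x_0,y_0)\in\Gamma$. For $y>y_0$ we have $x(y)\le x_0$, so $\Psi_y(x_0,y)\ge\Psi_y(x(y),y)=0$. For $y<y_0$ the inequality is reversed. Thus $\Psi(x_0,y)\ge\Psi(x_0,y_0)=0$ for all $y$.

*The sign of $\mu$.* Integrate $\Psi\ge0$ against the law $\mathbb E_0$, which is a Gaussian on the line $x+y=0$. The terms containing $\zeta^*$ cancel by (9). This leaves $\mu\,\mathbb E_0|x|\ge1-c>0$.

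*The value.* Apply (9) to $r=\zeta^*-\kappa_1x+\kappa_2y$ along $\Gamma$. Since $f'(0)=\kappa_1$, we have $r'=g'-f'+1$ on both the segment and the rays. Therefore

$$\mathbb E_\theta\Phi[\zeta^*]=\mathbb E_\theta\big[(x+y)^2+(\kappa_1x-\kappa_2y)(y/\kappa_2-x/\kappa_1)\big]=\frac{\mathbb E_\theta[xy]}{\kappa}=-\gamma.$$

As $\Psi=0$ on $\Gamma$, it follows from (10) that $c+2\mu\delta=\gamma$. ∎

### 4) The converse

Fix $\varepsilon\in(0,1)$. Let $\chi:\mathbb R^2\to[0,1]$ be smooth, compactly supported and equal to $1$ near the origin. Put $\chi_L=\chi(x/L,y/L)$ and $\zeta=(1-\varepsilon)\chi_L\zeta^*$.

Since $f',g'\to0$ at infinity, $\zeta^*\nabla\chi_L\to0$ uniformly as $L\to\infty$. Hence, uniformly,

$$\Phi[\zeta]=(1-\varepsilon)\big(\chi_L\Phi[\zeta^*]+(1-\chi_L)\Phi[0]\big)+\varepsilon\Phi[0]+o(1).$$

Now $\Phi[0]\ge-1$ everywhere, and $\Phi[0]\ge-\mu|x|$ outside a bounded set. We can therefore fix $L$ such that $\zeta_x$ and $\zeta_y$ lie in a compact subset of $(-\kappa_2,\kappa_1)$, and

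$$\Phi[\zeta]\ge-c-\mu|x|-2\varepsilon.\tag{15}$$

Define

$$w(i,j)=\frac{i}{i+j}+\frac\sigma t\,\zeta(x,y).$$

As $K\to\infty$, uniformly for bounded $(x,y)$, we have $tw/i\to1$, $t(1-w)/j\to1$, and

$$t\,[w(i+1,j)-w(i,j)]=\kappa_2+\zeta_x+o(1),\qquad t\,[w(i,j)-w(i,j+1)]=\kappa_1-\zeta_y+o(1).$$

For large $K$, the two differences in brackets thus lie in $[0,w/i]$ and $[0,(1-w)/j]$ respectively. These are exactly the monotonicity conditions on $u$ and $v$. Away from the support of $\zeta$ we have $w=w_0$. So $w$ is a sharing rule.

Define $\Phi_K$ by

$$t\Big(\frac{\phi_w}{R_\infty}-1\Big)=-b_K(x+y)+\Phi_K(x,y),\qquad b_K=\frac{t(K+1)\sigma}{R_\infty(t+1)^2}\to\infty.$$

By (8),

$$\Phi_K=-\frac t{t+1}+\frac{t^2\lambda(K+1)(x+y)^2}{(t+1)^2(i+j+1)}+\frac{\sigma}{R_\infty}\Big[\frac{K_1-i}{i+1}\,\zeta\big(x+\tfrac1\sigma,y\big)-\frac{K_2-j}{j+1}\,\zeta\big(x,y+\tfrac1\sigma\big)\Big].$$

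For bounded $(x,y)$,

$$\frac{K_1-i}{i+1}=R_\infty\Big(1-\frac{x+o(1)}{\kappa_1\sigma}\Big),\qquad \frac{K_2-j}{j+1}=R_\infty\Big(1-\frac{y+o(1)}{\kappa_2\sigma}\Big).$$

So $\Phi_K\to\Phi[\zeta]$ uniformly on bounded sets. Outside a sufficiently large fixed bounded set, the bracket vanishes and $\Phi_K\ge-1+\lambda(x+y)^2/4\ge-\mu|x|$. Together with (15), this gives $\Phi_K\ge-c-\mu|x|-3\varepsilon$ on all of $\Omega$ for large $K$.

Finally, apply Part 1 of Theorem 1 to an optimal scheme. Its profile has $\mathbb Ex\le0$ and $\mathbb Ey\le0$. Using $|x|=2x^+-x$, and $b_K\ge\mu$ for large $K$, we obtain

$$t\Big(\frac{R^*(U)}{R_\infty}-1\Big)\ge-c-2\mu\,\mathbb Ex^+-3\varepsilon-(b_K-\mu)\,\mathbb Ex-b_K\,\mathbb Ey\ge-\gamma-3\varepsilon-o(1).$$

Letting $\varepsilon\to0$ completes the proof of Theorem 3. ∎
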